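\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Maj}{Maj}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Majority or Parity Is Stablest, and the $\pi/2$ Theorem in Every Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $k\ge1$ and $0<\rho<1$. Let $f:\{\pm1\}^n\to[-1,1]$ have all Fourier coefficients of degree at most $k$, including its mean, bounded by $\theta$ in absolute value. With no assumption on influences, we prove
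\[
\Stab_\rho(f)\le\E|T_\rho f|\le\max\Big\{\tfrac2\pi\arcsin\rho+C_{\rho,k}\,\theta^2,\ \rho^{k+1}\Big\}.
\]
Parity attains the second term, and majority attains the first up to the value of $C_{\rho,k}$. Thus small coefficients up to degree $k$ imply the Majority is Stablest bound exactly when $\rho^{k+1}\le\frac2\pi\arcsin\rho$. For $k=1$ this means $\rho\le1/\sqrt2$. Away from the threshold we obtain Friedgut--Kalai--Naor (FKN) type descriptions of the near-extremizers. We also show that, as the coefficients of degrees $1,\dots,k$ tend to zero, the maximal Fourier weight on these degrees converges to the value of a one-dimensional Gaussian problem. For $k=2$ this value is still $2/\pi$.
\end{abstract}

\section{Introduction}

Let $X$ be uniform on $\{\pm1\}^n$, and let $f=\sum_S\widehat f_S\chi_S$ take values in $[-1,1]$. Write $f^{=j}$ for its part of degree $j$, and set
\[
W_j(f)=\norm{f^{=j}}_2^2,\qquad T_\rho f=\sum_j\rho^jf^{=j},\qquad\Stab_\rho(f)=\ip{f}{T_\rho f}.
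\]
The noise stability $\Stab_\rho(f)$ is at most $\E|T_\rho f|$, which measures how well $f(X)$ can be predicted from a $\rho$-correlated copy of $X$. For the majority function $\Maj_n$, both quantities converge to
\[
\Gamma(\rho):=\frac2\pi\arcsin\rho .
\]

The $\frac\pi2$ theorem \cite{KKMO,OD} says that $W_1(f)\le\frac2\pi+O(\theta)$ when all $|\widehat f_{\{i\}}|\le\theta$. Yu \cite{Yu} recently obtained the optimal error $O(\theta^2)$. Since $W_1(f)$ is the derivative of $\Stab_\rho(f)$ at $\rho=0$, this is an infinitesimal form of the Majority is Stablest theorem of Mossel, O'Donnell and Oleszkiewicz \cite{MOO}. The latter gives $\Stab_\rho(f)\le\Gamma(\rho)+o(1)$ for balanced $f$, but under the much stronger hypothesis that all influences are small.

We ask what a hypothesis on Fourier coefficients gives at a fixed $\rho$. Yu and Tan \cite[Conjecture 11.2]{YT} record the conjecture that, for balanced $f$, the excess over $\Gamma(\rho)$ is controlled by $\max_S|\widehat f_S|$. In qualitative form this follows from results of Jones \cite{Jones}, who builds on unpublished work of O'Donnell, Servedio, Tan and Wan, and of Mossel \cite{Mossel}. Those results need small coefficients up to a degree that tends to infinity as the error tends to zero. We determine exactly which degrees are needed, what happens when fewer are controlled, and the order of the error. Define
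\[
\theta_k(f)=\max_{|S|\le k}|\widehat f_S|,
\]
where $S=\emptyset$ is included.

\begin{thm}[Majority or Parity Is Stablest]\label{thm:main}
For every integer $k\ge1$ and every $0<\rho<1$ there is a constant $C=C(\rho,k)$ such that, for all $n$ and all $f:\{\pm1\}^n\to[-1,1]$,
\begin{equation}\label{eq:main}
\Stab_\rho(f)\le\E|T_\rho f|\le\max\big\{\Gamma(\rho)+C\,\theta_k(f)^2,\ \rho^{k+1}\big\}.
\end{equation}
\end{thm}

Both terms are sharp, already for $\Stab_\rho$. The parity of $k+1$ bits has $\theta_k=0$ and stability $\rho^{k+1}$. For odd $n$, the number $\theta=\theta_k(\Maj_n)\asymp n^{-1/2}$ is the degree-1 coefficient of $\Maj_n$, and $W_1(\Maj_n)=\frac2\pi+\frac{\theta^2}2+O(\theta^4)$ \cite{Yu}. For $j\le n$, the weight $W_j(\Maj_n)$ is at least the $j$th Taylor coefficient of $\Gamma$ \cite[Section 5.3]{OD}. Hence
\[
\Stab_\rho(\Maj_n)\ge\Gamma(\rho)+\rho\Big(W_1(\Maj_n)-\frac2\pi\Big)-\rho^n=\Gamma(\rho)+\Big(\frac\rho2+o(1)\Big)\theta^2 .
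\]

The ratio $\Gamma(\rho)/\rho^{k+1}$ is strictly convex in $\log\rho$. It is unbounded near $0$, and it approaches $1$ from below as $\rho\to1$. So $\Gamma(\rho)=\rho^{k+1}$ has a unique root $\rho_k\in(0,1)$, with
\[
\rho_1=1/\sqrt2,\qquad\rho_2\approx0.88,\qquad\rho_k\uparrow1 .
\]
For $\rho\le\rho_k$, a function with $\Stab_\rho(f)\ge\Gamma(\rho)+\varepsilon$ must have a coefficient of degree at most $k$ and size at least $\sqrt{\varepsilon/C}$. For $\rho>\rho_k$, a function can beat $\Gamma(\rho)$ while all these coefficients vanish.

Choosing $k$ with $\rho\le\rho_k$ proves the conjecture recorded in \cite{YT} with an error of optimal order. The best previous rate we know of in the literature is $\tau^{(1-\rho)/27}$, for Boolean functions with influences at most $\tau$ \cite{EMR}. For balanced Boolean functions, that hypothesis implies $\theta_k(f)\le\tau$.

The proof of \eqref{eq:main} has a global and a local part. Restricting the influential coordinates shows that a near-extremizer is close either to a weighted majority or to a homogeneous Boolean function of degree $k+1$. We then expand around these two types of functions. The argument uses compactness, and we do not compute $C$. Section~\ref{sec:app} gives applications and the $\frac\pi2$ theorem in higher degrees.

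\section{Preliminaries}

Constants $c,C>0$ depend only on $\rho$ and $k$ unless stated otherwise. We identify functions on the cube with multilinear polynomials and write $\Inf_i(f)=\norm{\partial_if}_2^2$. We set $\sgn0=1$. The standard normal variable, density and distribution function are $Z,\varphi,\Phi$. We use hypercontractivity \cite[Chapter 9]{OD} in the forms
\[
\norm{T_sp}_q\le\norm p_2\quad\big(q\ge2,\ s^2(q-1)\le1\big),\qquad\norm{T_sp}_2\le\norm p_{1+s^2}\quad(0\le s\le1).
\]
Sequences are indexed by $\nu$, which is usually suppressed. The dimension $n$ may vary along a sequence.

\subsection{Gaussian Bounds and Restrictions}

For $m=2\Phi(a)-1$, let $\Lambda_r(m)=\E[\sgn(Z+a)\sgn(Z'+a)]$, where $Z,Z'$ are standard normals with correlation $r$. Set $\Lambda_r(\pm1)=1$. We use two known theorems.

\emph{Majority is Stablest} \cite[Theorem 4.4]{MOO}. For $0<r<1$ and $\varepsilon>0$ there is $\tau>0$ such that every $f:\{\pm1\}^n\to[-1,1]$ with $\max_i\Inf_i(f)\le\tau$ satisfies $\Stab_r(f)\le\Lambda_r(\E f)+\varepsilon$.

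\emph{The Kindler--Safra theorem} \cite{KS,KK}. A $\{\pm1\}$-valued function with Fourier weight at most $\varepsilon$ above degree $d$ agrees, outside a set of measure $O_d(\varepsilon)$, with a $\{\pm1\}$-valued function of $O_d(1)$ coordinates.

\begin{lem}\label{lem:gauss}
For $0<r<1$ and $|m|\le1$,
\begin{equation}\label{eq:cov}
\Lambda_r(m)-m^2\le\Gamma(r)(1-m^2),
\end{equation}
with equality only if $m\in\{0,\pm1\}$. Moreover, uniformly in $r$,
\begin{equation}\label{eq:expand}
\Lambda_r(m)=\Gamma(r)+\sqrt{\frac{1-r}{1+r}}\;m^2+O(m^4).
\end{equation}
\end{lem}

\begin{proof}
The derivative of a bivariate normal distribution function in the correlation is its density. Therefore
\[
\Lambda_r(m)-m^2=\int_0^re^{-a^2/(1+s)}\,d\Gamma(s).
\]
At $r=1$ this equals $1-m^2$. For $a\ne0$ the integrand is strictly increasing, so its $d\Gamma$-average over $[0,r]$ is smaller than its average over $[0,1]$. This gives \eqref{eq:cov} and the equality cases. For \eqref{eq:expand}, use $a^2=\frac\pi2m^2+O(m^4)$ near $m=0$, together with
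\[
\int_0^r\frac{ds}{(1+s)\sqrt{1-s^2}}=1-\sqrt{\frac{1-r}{1+r}} .\qedhere
\]
\end{proof}

For $K\subseteq[n]$, let $F|_{X_K}$ be the function obtained from $F$ by fixing the coordinates in $K$. Let $F_K=\E[F\mid X_K]$ be its mean. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\E\Stab_r(F|_{X_K})=\sum_Sr^{|S\setminus K|}\widehat F_S^2 .
\end{equation}
The next statement is a regularity lemma of the type used in \cite{Jones,Mossel}.

\begin{lem}\label{lem:reg}
Let $(f,g)$ be a sequence of pairs of $[-1,1]$-valued functions, and let $\theta\ge0$ tend to $0$. There are numbers $\sigma\to1$ in $(0,1)$ and sets $J$ with $(|J|+1)^k\theta^2\to0$ such that $F=T_\sigma f$ satisfies
\[
\sup_{K\supseteq J}\E\max_{i\notin K}\Inf_i(F|_{X_K})\to0 .
\]
Consequently, for each fixed $0<r<1$,
\begin{equation}\label{eq:mis}
\sup_{K\supseteq J}\E\big(\Stab_r(F|_{X_K})-\Lambda_r(F_K)\big)_+\to0 .
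\end{equation}
Both conclusions also hold for $G=T_\sigma g$.
\end{lem}

\begin{proof}
For large $\nu$, put $\tau=\max\{\theta,1/\nu\}^{1/k}$, $\eta=(\log(1/\tau))^{-1/2}$ and $\sigma=1/(1+\eta)$. Let $J$ consist of the coordinates with influence greater than $\tau$ on $T_{\sqrt\sigma}f$ or on $T_{\sqrt\sigma}g$. Each of these functions has total influence at most $\max_jj\sigma^j\le1/\eta$. Thus $|J|\le2/(\eta\tau)$, and $(|J|+1)^k\theta^2\le(3\tau/\eta)^k\to0$.

We have $\Inf_i(F|_{X_K})=\E[(\partial_iF)^2\mid X_K]$. Jensen's inequality and hypercontractivity give
\[
\E\max_{i\notin K}\Inf_i(F|_{X_K})^{1+\eta/2}\le\sum_{i\notin J}\E|\partial_iF|^{2+\eta}\le\sum_{i\notin J}\Inf_i(T_{\sqrt\sigma}f)^{1+\eta/2}\le\frac{\tau^{\eta/2}}\eta\to0 .
\]
Majority is Stablest now yields \eqref{eq:mis}. The argument for $G$ is the same.
\end{proof}

\subsection{Small-Ball Estimates}

For the rest of this section, let
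\[
\ell(x)=\sum_iw_ix_i,\qquad\norm w_2=1,\qquad\norm w_\infty\le\beta\le1 .
\]
Fix an even Schwartz probability density $\omega$, positive on $[-1,1]$, whose characteristic function $\widehat\omega$ is supported in $[-1,1]$. One may take the normalized square of the Fourier transform of a nonnegative even bump on $[-\frac12,\frac12]$. For every function $P$ on the cube and every $t>0$,
\begin{equation}\label{eq:inv}
\frac1t\,\E\big[P^2\omega(\ell/t)\big]=\frac1{2\pi}\int\widehat\omega(t\xi)\,\E\big[P^2e^{i\xi\ell}\big]\,d\xi .
\end{equation}

\begin{lem}\label{lem:slab}
Let $0<r<1$. There are $q>2$ and $c,C>0$, depending only on $r$, with the following property. If $P=T_rp$ and $\norm p_2\le1$, then $\E|P|^q\le1$ and
\begin{align}
\big|\E[P^2e^{i\xi\ell}]\big|&\le e^{-c\xi^2}&&(|\xi|\le1/\beta),\label{eq:char}\\
\E\big[|P|^q\ind{|\ell|\le t}\big]&\le Ct&&(t\ge\beta).\label{eq:slab}
\end{align}
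In particular, $\PP(|\ell|\le t)\le Ct$ for $t\ge\beta$.
\end{lem}

\begin{proof}
As a quadratic form in $\widehat p$, the expectation in \eqref{eq:char} has the matrix $\bigotimes_jA(\xi w_j)$, where
\[
A(a)=\begin{pmatrix}\cos a&ir\sin a\\ir\sin a&r^2\cos a\end{pmatrix}.
\]
This is a unitary matrix multiplied on both sides by $\operatorname{diag}(1,r)$. Its singular values therefore satisfy $s_2\le s_1\le1$ and $s_1s_2=r^2$, so $s_2\ge r^2$. Also $s_1^2+s_2^2=1+r^4-(1-r^2)^2\sin^2a$. Hence $s_1^2\le1-(1-r^2)^2a^2/2$ for $|a|\le1$, which proves \eqref{eq:char}.

Let $\mu_t$ be the measure $t^{-1}\ind{|\ell|\le t}\,d\PP$, and put $s=\sqrt r$. Apply \eqref{eq:inv} and \eqref{eq:char} with $s$ in place of $r$. Every $Q$ of degree at most $j$ then satisfies
\[
\norm Q_{L^2(\mu_t)}\le C\norm{T_{1/s}Q}_2\le Cs^{-j}\norm Q_2 .
\]
Applying this to $Q^2$ and using $\norm Q_4\le3^{j/2}\norm Q_2$ gives $\norm Q_{L^4(\mu_t)}\le Cs^{-j}3^{j/2}\norm Q_2$. By H\"older's inequality, for $2<q<4$,
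\[
\norm P_{L^q(\mu_t)}\le\sum_jr^j\norm{p^{=j}}_{L^q(\mu_t)}\le C\sum_j\big(\sqrt r\;3^{1-2/q}\big)^j .
\]
Choose $q$ so close to $2$ that the series converges and $r^2(q-1)\le1$. The last assertion is the case $p=1$.
\end{proof}

\subsection{A Smoothed Weighted Majority}

Put $\psi_r(s)=2\Phi\big(rs/\sqrt{1-r^2}\big)-1$, and write
\[
\psi=\psi_\rho,\qquad\kappa=(1-\rho^2)^{-1/2},\qquad\alpha=\psi'(0)=2\varphi(0)\rho\kappa .
\]
Then $c\min\{|s|,1\}\le|\psi(s)|\le\alpha|s|$. Let $h=\sgn\ell$. For a $[-1,1]$-valued $f$ we have $f-h=-h|f-h|$. Define the weighted distance
\[
\D(f)=\ip{h-f}{\psi(\ell)}=\E\big[|\psi(\ell)|\,|f-h|\big].
\]

\begin{lem}\label{lem:smooth}
There is an odd function $\tilde h:\{\pm1\}^n\to[-1,1]$ with
\[
\D(\tilde h)+\big\|T_\rho\tilde h-\psi(\ell)\big\|_2+\big|\Stab_\rho(\tilde h)-\Gamma(\rho)\big|\le C\beta^2 .
\]
Moreover, $\tilde h^{=1}$ is within $L^2$ distance $C\beta$ of a multiple of $\ell$.
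\end{lem}

\begin{proof}
Let $Y$ have density $\omega$, let $B$ be a large constant, and set
\[
\tilde h=\E_Y\sgn(\ell+B\beta Y)=\frac2\pi\int_0^\infty\widehat\omega(B\beta\xi)\,\frac{\sin\xi\ell}{\xi}\,d\xi .
\]
The small-ball bound gives $\D(\tilde h)\le2\alpha\,\E[|\ell|\ind{|\ell|\le B\beta|Y|}]\le C\beta^2$.

Let $r\in\{\rho,\sqrt\rho\}$. We have $T_re^{i\xi\ell}=\prod_j(\cos a_j+ir\sin a_j)$ with $a_j=\xi w_jx_j$. For a real constant $\gamma_r$,
\[
\log(\cos a+ir\sin a)=ira-\tfrac12(1-r^2)a^2+i\gamma_ra^3+O(a^4).
\]
If $B$ is large enough, it follows that for $0\le\xi\le1/(B\beta)$,
\[
\Big|T_r\sin\xi\ell-e^{-(1-r^2)\xi^2/2}\sin r\xi\ell\Big|\le C\Big(\xi^3\Big|\sum_jw_j^3x_j\Big|+\xi^4\beta^2\Big)e^{-c\xi^2}.
\]
Here $\|\sum_jw_j^3x_j\|_2\le\beta^2$. Also $|1-\widehat\omega(B\beta\xi)|\le C\beta^2\xi^2$ for all $\xi$, and
\[
\psi_r(s)=\frac2\pi\int_0^\infty e^{-(1-r^2)\xi^2/2}\,\frac{\sin r\xi s}\xi\,d\xi .
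\]
Integration gives $\|T_r\tilde h-\psi_r(\ell)\|_2\le C\beta^2$.

Taking $r=\sqrt\rho$, we obtain $\Stab_\rho(\tilde h)=\E\psi_r(\ell)^2+O(\beta^2)$. The function $\psi_r^2$ has a bounded fourth derivative, and Rademacher and Gaussian variables share their first three moments. Lindeberg replacement therefore gives
\[
\E\psi_r(\ell)^2=\E\psi_r(Z)^2+O\Big(\sum_jw_j^4\Big)=\Gamma(\rho)+O(\beta^2).
\]
Finally, the $i$th degree-1 coefficient of $\psi(\ell)$ is $w_i(\E\psi'(\ell)+O(\beta))$. Together with the estimate for $T_\rho\tilde h$, this proves the last assertion.
\end{proof}

\subsection{Second-Order Estimate}

The next lemma is the main local estimate. Its constant $\rho/2$ is smaller than $1/2$ for every $\rho<1$, and this is what the proof of Theorem~\ref{thm:main} needs.

\begin{lem}\label{lem:second}
For every $f:\{\pm1\}^n\to[-1,1]$ and every $t\ge\beta$,
\begin{equation}\label{eq:crude}
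\max\big\{\norm{f-h}_1,\ \|T_{\sqrt\rho}(f-h)\|_2\big\}\le\frac{\D(f)}t+Ct .
\end{equation}
For every $\varepsilon>0$ there is $\delta=\delta(\rho,\varepsilon)>0$ such that, if $\beta/\delta\le t\le\delta$, then
\begin{equation}\label{eq:sharp}
\big\|T_{\sqrt\rho}(f-h)^{\ge2}\big\|_2\le\frac{\D(f)}t+\Big(\frac\rho2+\varepsilon\Big)t .
\end{equation}
Here the superscript $\ge2$ denotes the part of degree at least $2$.
\end{lem}

\begin{proof}
Let $P=T_{\sqrt\rho}\,p$ with $\norm p_2\le1$. Note that $\sum_i\Inf_i(P)\le C$. Since $f-h=-h|f-h|$ and $|f-h|\le2$,
\begin{equation}\label{eq:dual}
\ip{f-h}{P}\le\frac{\D(f)}t+t\mathcal A,\qquad\mathcal A:=\frac2t\,\E\Big(-hP-\frac{|\psi(\ell)|}t\Big)_+ .
\end{equation}
By Lemma~\ref{lem:slab}, $\E[(1+|P|^q)\ind{|\psi(\ell)|\le s}]\le Cs$ for all $s\ge\beta$. Thus, for $R\ge1$, the event $|P|>R$ contributes to $\mathcal A$ at most
\begin{equation}\label{eq:tail}
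\frac2t\sum_{j\ge0}(2^jR)^{1-q}\,\E\big[|P|^q\ind{|\psi(\ell)|\le2^{j+1}Rt}\big]\le CR^{2-q}.
\end{equation}
The event $|P|\le1$ contributes at most $\frac2t\PP(|\psi(\ell)|\le t)\le C$. So $\mathcal A\le C$, and the $L^2$ bound in \eqref{eq:crude} follows by duality. The $L^1$ bound follows by splitting according to whether $|\psi(\ell)|\le t$.

For \eqref{eq:sharp}, consider any sequence with $t\to0$, $\beta/t\to0$ and $p=p^{\ge2}$. It suffices to show that $\limsup\mathcal A\le\rho/2$ along a subsequence. The measures $t^{-1}\mathrm{Law}(\ell/t,P)$ on $\R^2$ have locally bounded mass, so we may assume that they converge vaguely to a measure $\mu(ds,dy)$.

\emph{Step 1: $\mu$ is translation invariant in $s$.} Let $\Psi\in C_c^\infty(\R^2)$ vanish for $|s|>R$. Put $V=\Psi(\ell/t,P)$ and $E=\{|\ell|\le(R+2)t\}$. With constants depending on $\Psi$, Taylor's formula gives
\[
\partial_iV=\frac{w_i}t\,\Psi_s(\ell/t,P)+O\Big(\Big(\frac{w_i^2}{t^2}+|\partial_iP|\Big)\mathbf 1_E\Big).
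\]
Insert this into the identity $\E[\ell V]=\sum_iw_i\E\partial_iV$. Using $\PP(E)=O(t)$, $\sum_i|w_i|^3\le\beta$ and the Cauchy--Schwarz inequality, we find
\[
\frac1t\,\E\Psi_s(\ell/t,P)=O\big(t+\beta/t+\sqrt t\big)\to0 .
\]
Hence $\partial_s\mu=0$, that is, $\mu=ds\otimes m(dy)$ for some measure $m$.

For bounded $y$, the functions $2(-y\sgn s-|\psi(ts)|/t)_+$ have uniformly bounded supports and converge uniformly to $2(-y\sgn s-\alpha|s|)_+$. This limit is continuous off the $\mu$-null line $s=0$, and its integral in $s$ is $y^2/\alpha$. By \eqref{eq:tail} and Fatou's lemma for vague convergence,
\begin{equation}\label{eq:limit}
\limsup\mathcal A\le\frac1\alpha\int y^2\,dm=\frac1\alpha\int y^2\omega(s)\,d\mu\le\frac1\alpha\liminf\frac1t\,\E\big[P^2\omega(\ell/t)\big].
\end{equation}

\emph{Step 2: passage to Gaussian inputs.} Let $U(\xi)=\E[P^2e^{i\xi\ell}]$. Let $U^*(\xi)$ be the same expectation with a standard Gaussian vector $\mathbf Z$ as input. We replace the coordinates one at a time. The polynomial $P^2$ is quadratic in $x_j$, with leading coefficient $(\partial_jP)^2$. For $a=\xi w_j$, the replacement changes $\E e^{iax_j}$ and $\E x_je^{iax_j}$ by $O(|a|^3)$, and it changes $\E x_j^2e^{iax_j}$ by $O(a^2)$. Thus
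\[
|U(\xi)-U^*(\xi)|\le C\sum_j\big(|\xi w_j|^3+\xi^2w_j^2\Inf_j(P)\big)\le C(|\xi|^3\beta+\xi^2\beta^2)\to0
\]
for each fixed $\xi$. This does not require $P$ to have small influences.

Moreover, $|U^*(\xi)|\le e^{-c\xi^2}$ for all $\xi$. To see this, replace every variable by a normalized sum of $N$ new Rademacher variables, apply \eqref{eq:char}, and let $N\to\infty$. Now \eqref{eq:inv}, \eqref{eq:char} and dominated convergence give
\[
\frac1t\,\E\big[P^2\omega(\ell/t)\big]=\frac1{2\pi}\int U^*(\xi)\,d\xi+o(1)=\varphi(0)\,\E\big[P(\mathbf Z)^2\mid\ell(\mathbf Z)=0\big]+o(1).
\]

\emph{Step 3: the Gaussian bound.} Rotate to coordinates $(z,z')$ with $z=\ell(\mathbf Z)$. Expand $p=\sum_{a+j\ge2}H_a(z)p_{a,j}(z')$, where $H_a$ is the orthonormal Hermite polynomial and $p_{a,j}$ lies in the $j$th Wiener chaos. In $P$, this term is multiplied by $\rho^{(a+j)/2}$. By Cauchy--Schwarz,
\[
\E\big[P^2\mid z=0\big]\le\sup_{j\ge0}\ \rho^j\!\!\sum_{a\ge(2-j)_+}\!\!\rho^aH_a(0)^2 .
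\]
Mehler's formula gives $\sum_{a\ge0}\rho^aH_a(0)^2=\kappa$. For $j\ge2$ the expression is thus at most $\kappa\rho^2$. For $j\le1$ the term $a=0$ is absent, so it is at most $\kappa-1\le\kappa\rho^2$. Therefore \eqref{eq:limit} yields $\limsup\mathcal A\le\varphi(0)\kappa\rho^2/\alpha=\rho/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Write $\Gamma=\Gamma(\rho)$ and $M=\max\{\Gamma,\rho^{k+1}\}$. Given $f$, put $\theta=\theta_k(f)$ and $g=\sgn T_\rho f$, so that $\E|T_\rho f|=\ip f{T_\rho g}$. Call a sequence of functions $f$ \emph{extremal} if
\[
\theta\to0\qquad\text{and}\qquad\liminf\ip f{T_\rho g}\ge M .
\]
We first classify extremal sequences.

\begin{lem}\label{lem:dich}
Every extremal sequence has a subsequence of one of the following types.
\begin{enumerate}
\item[(I)] $M=\Gamma$, $\liminf W_1(f)\ge2/\pi$, and $\norm{f^{=1}-g^{=1}}_2\to0$.
\item[(II)] $M=\rho^{k+1}$, and there are $\{\pm1\}$-valued functions $f_0$, homogeneous of degree $k+1$, with $\norm{f-f_0}_1+\norm{g-f_0}_1\to0$.
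\end{enumerate}
\end{lem}

\begin{proof}
Take $F,G,J$ from Lemma~\ref{lem:reg}. Then $\ip F{T_\rho G}=\ip f{T_\rho g}+o(1)$. We may assume that $\norm{F_J}_2\to a$ and $\norm{G_J}_2\to b$. The weight of $F_J$ on degrees at most $k$ is at most $(|J|+1)^k\theta^2\to0$. Hence $\norm{T_\rho F_J}_2\le\rho^{k+1}a+o(1)$.

Put $N=\Stab_\rho(F|_{X_J})-F_J^2$. By \eqref{eq:parseval}, \eqref{eq:mis} and \eqref{eq:cov},
\begin{equation}\label{eq:chain}
\Stab_\rho(F-F_J)\le\E N\le\E\big[\Lambda_\rho(F_J)-F_J^2\big]+o(1)\le\Gamma\,\E\big[1-F_J^2\big]+o(1).
\end{equation}
The same holds for $G$. Split $\ip F{T_\rho G}$ according to whether $S\subseteq J$, and apply Cauchy--Schwarz to both parts. This gives
\[
M\le\rho^{k+1}ab+\Gamma\sqrt{(1-a^2)(1-b^2)}\le M\Big(ab+\sqrt{(1-a^2)(1-b^2)}\Big)\le M .
\]
Thus equality holds throughout, and $a=b$.

\emph{Case 1: $a=1$.} Then $M=\rho^{k+1}$ and $\norm{T_\rho F_J}_2\to\rho^{k+1}$. Since $F_J$ has vanishing weight below degree $k+1$, we get $W_{k+1}(f)\ge W_{k+1}(F_J)\to1$. Consequently $\|T_\rho f-\rho^{k+1}f\|_2\to0$. It follows that $\ip fg\to1$, so $\norm{f-g}_2\to0$ and $W_{k+1}(g)\to1$.

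By the Kindler--Safra theorem, $\norm{g-f_0}_1\to0$ for Boolean functions $f_0$ of boundedly many coordinates. Up to renaming the coordinates there are finitely many such functions. So $W_{k+1}(f_0)=1$ eventually, and (II) holds.

\emph{Case 2: $a<1$.} Then $M=\Gamma$, and all terms of \eqref{eq:chain} converge to $\Gamma(1-a^2)$, for both $F$ and $G$. Tightness of the first inequality gives
\begin{equation}\label{eq:mixed}
\sum_{S\not\subseteq J,\ S\cap J\ne\emptyset}\rho^{|S\setminus J|}\widehat F_S^2\to0 .
\end{equation}
This sum is the variance of the $L^2$-valued random variable $T_{\sqrt\rho}(F|_{X_J}-F_J)$, whose norm is $\sqrt N$. Hence $N\to\Gamma(1-a^2)$ in probability.

The other two inequalities in \eqref{eq:chain} hold pointwise, up to an error that vanishes in $L^1$. Therefore $\Lambda_\rho(F_J)-F_J^2$ and $\Gamma(1-F_J^2)$ also converge in probability to $\Gamma(1-a^2)$. Thus $|F_J|\to a$ in probability, and $m=a$ gives equality in \eqref{eq:cov}. This forces $a=0$.

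Now $\Stab_\rho(F)$, $\Stab_\rho(G)$ and $\ip F{T_\rho G}$ all tend to $\Gamma$. Hence $\Stab_\rho(F-G)\to0$, and so $\norm{f^{=1}-g^{=1}}_2\to0$.

It remains to bound $W_1(f)$ from below. We use a discrete form of the link between noise stability and level-1 weight in \cite{Eldan,EMR}. Fix $0<\varepsilon<\rho$ and define $r$ by $\rho=\varepsilon+(1-\varepsilon)r$. Form a random set $K$ by adding each coordinate to $J$ independently with probability $\varepsilon$. Expectations now include $K$. Since $\E r^{|S\setminus K|}=\rho^{|S\setminus J|}\ge\rho^{|S|}$, equations \eqref{eq:parseval} and \eqref{eq:mis} give
\[
\Gamma(\rho)\le\E\Lambda_r(F_K)+o(1).
\]

Write $F_K=L+Y$ with $L=\sum_{i\in K\setminus J}\widehat F_{\{i\}}X_i$. The two terms are orthogonal, and
\[
\E L^2\le\varepsilon W_1(f),\qquad\E L^4\le3\varepsilon^2+\theta^2,\qquad\E Y^2\le\varepsilon^2+o(1).
\]
For the last bound, sets with $|S\setminus J|\ge2$ contribute at most $\varepsilon^2$. The remaining sets contribute $o(1)$, by $a=0$ and \eqref{eq:mixed}. Since $|F_K|\le1$, we also have $F_K^4\le16L^4+4Y^2$. So \eqref{eq:expand} yields
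\[
\Gamma(\rho)-\Gamma(r)\le\varepsilon\sqrt{\frac{1-r}{1+r}}\,\liminf W_1(f)+O(\varepsilon^2).
\]
As $\varepsilon\to0$, the left side is asymptotic to $\varepsilon(1-\rho)\Gamma'(\rho)=\frac2\pi\varepsilon\sqrt{(1-\rho)/(1+\rho)}$. Hence $\liminf W_1(f)\ge2/\pi$, and (I) holds.
\end{proof}

We next expand around the two types of extremizer. For type (I) this is a discrete second-variation argument; see \cite{Heilman} for second variations in Gaussian space.

\begin{lem}\label{lem:local}
Along an extremal sequence of type (I), eventually
\begin{equation}\label{eq:locI}
\E|T_\rho f|\le\Gamma+C\theta^2-c\norm{f-\sgn f^{=1}}_1^2 .
\end{equation}
Along an extremal sequence of type (II), eventually
\begin{equation}\label{eq:locII}
\E|T_\rho f|\le\rho^{k+1}\big(1-\tfrac12\norm{f-f_0}_1\big).
\end{equation}
\end{lem}

\begin{proof}
\emph{Type (I).} Let $\ell=f^{=1}/\sqrt{W_1(f)}$, $h=\sgn\ell$ and $\beta=2\theta$. Eventually the coefficients of $\ell$ are bounded by $\beta$. By the central limit theorem, $\E|\ell|\to\sqrt{2/\pi}$. Both $\ip f\ell$ and $\ip g\ell$ are at least $\sqrt{2/\pi}-o(1)$. Therefore $\D(f)\le\alpha(\E|\ell|-\ip f\ell)\to0$, and likewise $\D(g)\to0$.

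Take $\varepsilon=(1-\rho)/4$. Let $\delta\in(0,1)$ be small enough for \eqref{eq:sharp}; we will decrease it further below. Put
\[
t^2=\D(f)+\D(g)+\beta^2/\delta^2 .
\]
Then $\beta\le\delta t$ and $t\to0$. Until $\delta$ is fixed, the constants $C$ do not depend on it. Let $u=f-\tilde h$ and $v=g-\tilde h$. By Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:taylor}
\begin{aligned}
\ip f{T_\rho g}&=\Stab_\rho(\tilde h)+\ip{u+v}{T_\rho\tilde h}+\ip u{T_\rho v}\\
&\le\Gamma-\D(f)-\D(g)+\ip u{T_\rho v}+C\beta^2 .
\end{aligned}
\end{equation}
Applying \eqref{eq:crude} to $\tilde h$ at scale $\beta$ gives $\|T_{\sqrt\rho}(\tilde h-h)\|_2\le C\beta$. Applying it to $g$ at scale $t$ then gives $\|T_{\sqrt\rho}\,v\|_2\le Ct$.

Consider degrees $0$ and $1$ first. We have $|\E u|=|\E f|\le\beta$. Since $f^{=1}$ is a multiple of $\ell$, the component of $u^{=1}$ orthogonal to $\ell$ has norm at most $C\beta$. For the component along $\ell$, split at $|\ell|=R:=t^{-1/2}$:
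\[
|\ip u\ell|\le\E\big[|\ell|\,|f-h|\big]+C\beta\le CR\,\D(f)+2R^{-3}\E\ell^4+C\beta\le C(t^{3/2}+\beta).
\]
Hence degrees $0$ and $1$ contribute at most $C(\delta+\sqrt t)\,t^2$ to $\ip u{T_\rho v}$.

By \eqref{eq:sharp}, applied to $f$ and to $g$, the remaining degrees contribute at most
\[
\frac14\Big(\big\|T_{\sqrt\rho}\,u^{\ge2}\big\|_2+\big\|T_{\sqrt\rho}\,v^{\ge2}\big\|_2\Big)^2\le\frac14(1+\rho+2\varepsilon+C\delta)^2\,t^2 .
\]
Since $1+\rho+2\varepsilon<2$, we can fix $\delta$ so that eventually $\ip u{T_\rho v}\le(1-c)t^2$. Then \eqref{eq:taylor} becomes
\[
\ip f{T_\rho g}\le\Gamma+(C+\delta^{-2})\beta^2-ct^2 .
\]
Finally, $\norm{f-h}_1\le Ct$ by \eqref{eq:crude}. This proves \eqref{eq:locI}.

\emph{Type (II).} Put $u=f-f_0$, $v=g-f_0$ and $s=\norm u_1+\norm v_1\to0$. We have $T_\rho f_0=\rho^{k+1}f_0$ and $\ip{u+v}{f_0}=-s$. By hypercontractivity,
\[
\ip f{T_\rho g}\le\rho^{k+1}(1-s)+\norm u_{1+\rho}\norm v_{1+\rho}\le\rho^{k+1}(1-s)+4s^{2/(1+\rho)} .
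\]
Since $2/(1+\rho)>1$, this implies \eqref{eq:locII}.
\end{proof}

Suppose now that \eqref{eq:main} fails for every constant. For each $\nu$, choose $f$ with
\[
\E|T_\rho f|>\max\{\Gamma+\nu\theta^2,\ \rho^{k+1}\}.
\]
Then $\theta^2\le1/\nu$, so the sequence is extremal. By Lemma~\ref{lem:dich} it has a subsequence of type (I) or (II). The first contradicts \eqref{eq:locI}, and the second contradicts \eqref{eq:locII}. Theorem~\ref{thm:main} follows.

\section{Applications to FKN-Type Theorems and Low-Degree Weight}\label{sec:app}

\subsection{Near-Extremizers and Condorcet's Paradox}

The FKN theorem \cite{FKN} describes the Boolean functions with nearly maximal level-1 weight. Our proof gives an analogous description on each side of $\rho_k$. Let $\mathcal H_{k+1}$ be the set of $\{\pm1\}$-valued functions on $\{\pm1\}^n$ that are homogeneous of degree $k+1$.

\begin{thm}\label{thm:fkn}
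Let $k\ge1$ and $\rho\in(0,1)\setminus\{\rho_k\}$. There are $c,C>0$, depending only on $\rho$ and $k$, such that the following holds for every $f:\{\pm1\}^n\to[-1,1]$.
\begin{enumerate}
\item[(a)] If $\rho<\rho_k$, then $\E|T_\rho f|\le\Gamma(\rho)+C\theta_k(f)^2-c\norm{f-\sgn f^{=1}}_1^2$.
\item[(b)] If $\rho>\rho_k$, $n\ge k+1$ and $\theta_k(f)\le c$, then
\[
\E|T_\rho f|\le\rho^{k+1}-c\min_{f_0\in\mathcal H_{k+1}}\norm{f-f_0}_1 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Counterexamples with $C=\nu$ and $c=1/\nu$ form an extremal sequence. In (a), Lemma~\ref{lem:dich} allows only type (I). In (b), it allows only type (II). Both contradict Lemma~\ref{lem:local}.
\end{proof}

Under a small-influence hypothesis, a robust form of Majority is Stablest was proved by Mossel and Neeman \cite{MN}. A version with square-root dependence on the deficit appears in \cite{Buhai}.

For negative correlations, no condition on the mean is needed. We have $\Stab_{-\rho}(f)\ge-\Stab_\rho(f^{\rm odd})$, and $\theta_2(f^{\rm odd})=\max_i|\widehat f_{\{i\}}|$. So Theorem~\ref{thm:main} with $k=2$ gives
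\[
\Stab_{-\rho}(f)\ge-\max\Big\{\Gamma(\rho)+C\max_i\widehat f_{\{i\}}^{\,2},\ \rho^3\Big\}.
\]
Suppose that $n$ voters rank three candidates independently and uniformly, and that a Boolean function $f$ decides each pairwise contest. By Kalai's formula \cite{Kalai}, a Condorcet winner exists with probability
\[
\frac34-\frac34\Stab_{-1/3}(f)\le\frac34+\frac3{2\pi}\arcsin\frac13+C\max_i\widehat f_{\{i\}}^{\,2}.
\]
The main term, about $0.9123$, is the limiting value for majority. It was obtained in \cite{MOO} for rules with small influences. Here it is enough that the outcome has small correlation with each single vote.

\subsection{The $\frac\pi2$ Theorem in Every Degree}

Lemma~\ref{lem:reg} also lets us replace $W_1$ by $W_1+\dots+W_k$ in the $\frac\pi2$ theorem. Define
\[
c_k=\max\big\{(\E|Q(Z)|)^2:\ Q\in\R[z],\ \deg Q\le k,\ \E Q(Z)=0,\ \E Q(Z)^2=1\big\}.
\]

\begin{thm}\label{thm:pi2}
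For every $k\ge1$,
\[
\lim_{\theta\downarrow0}\ \sup\Big\{\sum_{j=1}^kW_j(f):\ n\ge1,\ f:\{\pm1\}^n\to[-1,1],\ \max_{1\le|S|\le k}|\widehat f_S|\le\theta\Big\}=c_k .
\]
The limit is approached by symmetric Boolean functions. Moreover, $c_1=c_2=2/\pi<c_3$.
\end{thm}

Kalai \cite{Kalai} conjectured that majority asymptotically maximizes this weight among odd transitive functions, and a counterexample was given in \cite[Section 5]{MOO}. Theorem~\ref{thm:pi2} shows that, among all functions with small low-degree coefficients, functions of $\sum_ix_i$ remain asymptotically optimal. We claim no rate of convergence here.

\subsection{Proof of Theorem \ref{thm:pi2}}

We first show that every polynomial $p$ on $\R^n$ of degree at most $k$ with $\E p(\mathbf Z)=0$ satisfies the Khintchine-type inequality
\begin{equation}\label{eq:khin}
\E|p(\mathbf Z)|\le\sqrt{c_k}\,\norm{p(\mathbf Z)}_2 .
\end{equation}
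The argument is a discrete-time form of Eldan's stochastic localization. It is steered so as to preserve one expectation, an idea found in \cite{Klartag,EKZ}.

Let $n\ge2$ and fix $0<\varepsilon<1$. We construct random pairs $(a,A)$, starting from $(0,I)$, such that $a+A\mathbf Z$ stays standard Gaussian when $\mathbf Z$ is independent of $(a,A)$. Given $(a,A)$, put $P(x)=p(a+Ax)$ and $u=\E_{\mathbf Z}P(\mathbf Z)$. In the span of the top two right singular vectors of $A$, choose a unit vector $e$ orthogonal to $\E_{\mathbf Z}\nabla P(\mathbf Z)$. With a new standard normal variable $\zeta$, set
\[
a'=a+\varepsilon\zeta Ae,\qquad A'=A(I-\varepsilon^2ee^{\top})^{1/2}.
\]
This preserves the law of $a+A\mathbf Z$. The new conditional mean is
\[
u'=\sum_{j\ge0}\varepsilon^j\,\E_{\mathbf Z}\big[P(\mathbf Z)H_j(e\cdot\mathbf Z)\big]H_j(\zeta),
\]
and the term $j=1$ vanishes by the choice of $e$. So $u$ is a martingale with $\E(u'-u)^2\le\varepsilon^4\norm p_2^2$.

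Also $A'A'^{\top}=AA^{\top}-\varepsilon^2(Ae)(Ae)^{\top}$, and $|Ae|$ is at least the second singular value $s_2(A)$. Thus $s_2$ never increases, while each step lowers the trace of $AA^\top$ by at least $\varepsilon^2s_2(A)^2$. After $\lceil\varepsilon^{-3}\rceil$ steps we have
\[
\E u^2\le2\varepsilon\norm p_2^2,\qquad s_2(A)^2\le n\varepsilon .
\]
Let $A_1$ be a best rank-one approximation of $A$. As $\varepsilon\to0$ with $p$ fixed, $p(a+A\mathbf Z)-p(a+A_1\mathbf Z)\to0$ in $L^2$. Given $(a,A)$, the second term is a polynomial of degree at most $k$ in one Gaussian variable, and its conditional mean tends to $0$ in $L^2$. The definition of $c_k$ and Jensen's inequality give \eqref{eq:khin}.

Now let $f_*$ be $[-1,1]$-valued with influences at most $\tau$, and let $p=\sum_{j=1}^kf_*^{=j}$. For multilinear polynomials of degree at most $k$, variance at most $1$ and influences at most $\tau$, the invariance principle (\cite{MOO}, \cite[Section 11.6]{OD}) gives $\E|p(X)|=\E|p(\mathbf Z)|+O_k(\tau^{1/4})$. Hence
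\[
\norm p_2^2=\ip{f_*}p\le\E|p(X)|\le\sqrt{c_k}\,\norm p_2+O_k(\tau^{1/4}).
\]
So $\sum_{j=1}^kW_j(f_*)\le c_k+o(1)$ as $\tau\to0$.

For a general sequence with $\theta=\max_{1\le|S|\le k}|\widehat f_S|\to0$, take $F$ and $J$ from Lemma~\ref{lem:reg}. Separating the sets $S\subseteq J$ gives
\[
\sigma^{2k}\sum_{j=1}^kW_j(f)\le\sum_{j=1}^kW_j(F)\le(|J|+1)^k\theta^2+\E\sum_{j=1}^kW_j(F|_{X_J})\le c_k+o(1).
\]

For the lower bound, let $Q$ attain $c_k$, and put $\ell=n^{-1/2}\sum_ix_i$ and $f=\sgn Q(\ell)$. By symmetry, $\widehat f_S^{\,2}\le\binom n{|S|}^{-1}\to0$ for $1\le|S|\le k$. Testing $f$ against $Q(\ell)-\E Q(\ell)$ and using the central limit theorem gives $\liminf\sum_{j=1}^kW_j(f)\ge c_k$.

It remains to evaluate the constants. Clearly $c_1=2/\pi$, and majority shows $c_3\ge\frac2\pi+\frac1{3\pi}$. A centered polynomial of degree exactly $2$ is a multiple of $Q(z)=(z-r)(z+1/r)$ for some $r>0$. Direct integration gives
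\[
\E Q(Z)^2=r^2+r^{-2},\qquad\E|Q(Z)|=2\big(r^{-1}\varphi(r)+r\varphi(1/r)\big).
\]
By Cauchy--Schwarz and the bound $e^{-x}\le1/(1+x)$,
\[
\frac{(\E|Q(Z)|)^2}{\E Q(Z)^2}\le\frac2\pi\big(e^{-r^2}+e^{-1/r^2}\big)\le\frac2\pi\Big(\frac1{1+r^2}+\frac{r^2}{1+r^2}\Big)=\frac2\pi .
\]
Hence $c_2=2/\pi$, which completes the proof.

\begin{thebibliography}{99}
\bibitem{KKMO} S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM J. Comput.}, 37, 2007.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Yu} L. Yu. A sharp small-coefficient variant of Khintchine's inequality and the sharp $\pi/2$ theorem. arXiv:2608.29703, 2026.
\bibitem{MOO} E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.}, 171, 2010.
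\bibitem{YT} L. Yu and V. Y. F. Tan. Common information, noise stability, and their extensions. arXiv:2211.01788, 2022.
\bibitem{Jones} C. Jones. A noisy-influence regularity lemma for Boolean functions. arXiv:1610.06950, 2016.
\bibitem{Mossel} E. Mossel. Gaussian bounds for noise correlation of resilient functions. \emph{Israel J. Math.}, 235, 2020.
\bibitem{EMR} R. Eldan, D. Mikulincer, and P. Raghavendra. Noise stability on the Boolean hypercube via a renormalized Brownian motion. arXiv:2208.06508, 2022.
\bibitem{KS} G. Kindler and S. Safra. Noise-resistant Boolean functions are juntas. Manuscript, 2002.
\bibitem{KK} N. Keller and O. Klein. A structure theorem for almost low-degree functions on the slice. \emph{Israel J. Math.}, 240, 2020.
\bibitem{Eldan} R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. \emph{Invent. Math.}, 201, 2015.
\bibitem{Heilman} S. Heilman. A variational proof of robust Gaussian noise stability. arXiv preprint, 2021.
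\bibitem{FKN} E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. \emph{Adv. Appl. Math.}, 29, 2002.
\bibitem{MN} E. Mossel and J. Neeman. Robust optimality of Gaussian noise stability. \emph{J. Eur. Math. Soc.}, 17, 2015.
\bibitem{Buhai} R.-D. Buhai, S. Ghoshal, N. Huang, P. Kothari, E. Lee, K. Makarychev, and Y. Makarychev. Optimal algorithms and hardness for Max-Cut in bounded degree graphs. arXiv:2610.27216, 2026.
\bibitem{Kalai} G. Kalai. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. \emph{Adv. Appl. Math.}, 29, 2002.
\bibitem{Klartag} B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. \emph{J. Geom. Anal.}, 28, 2018.
\bibitem{EKZ} R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields}, 182, 2022.
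\end{thebibliography}

\end{document}
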